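# SampleSearch without the oracle: Worst-case limits of counting from DFS-traces

Claude

*Autonomous unpublished manuscript*

**Abstract**

SampleSearch never rejects a sample, but weighting its samples exactly requires calls to a consistency oracle. We ask how many of these calls its search traces can replace, when the proposal is fixed and the estimator learns about the constraints only through traces and yes/no queries on prefixes. Let $n$ be the number of variables, $V$ a known bound on the relative second moment of the exact weights, $\epsilon\le 1/2$ the relative error and $r=\ln(V/\epsilon^2)$. We show that for every mixed network, $\exp(O(r+n^{1/3}r^{2/3}))$ traces suffice to estimate the weighted counts with no oracle calls. We then prove a converse for Boolean networks, assuming $V\ge4$, $\epsilon\le 1/100$, $r\le n^{1/4}$ and $n$ large. For some constant $c>0$, an estimator with at most $\exp(c\,n^{1/3}r^{2/3})$ traces needs $\Omega(nV/\epsilon^2)$ calls in the worst case, which is the full cost of exact weighting. Unbiased estimators that make no calls can require exponentially many traces.

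*Keywords:* Importance sampling; Model counting; Backtrack-free distribution; Sample complexity; Query complexity

## 1. Introduction

This paper studies the cost of weighting the samples produced by *SampleSearch*, the scheme of Gogate and Dechter [1] that combines importance sampling with backtracking search. The weight of a sample depends on which of the values *not* taken along its path could have been extended to a solution. Deciding this takes up to $n(d-1)$ calls to a consistency oracle per sample, where $d$ is the maximum domain size.

The search answers some of these questions for free, because it refutes some values on its way to a solution. Gogate and Dechter store these *DFS-traces* and build from them two estimators that make no oracle calls. Both are asymptotically unbiased, but no rate is given. This suggests a question about the traces themselves: *given $N$ traces, how many oracle calls does the best possible estimator still need?*

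We show that the worst-case answer is all or nothing. Let $V$, $\epsilon$ and $r$ be as in the abstract. Throughout, the proposal is fixed and the estimator does not read the constraints.

First, we give an estimator that uses $\exp(O(r+n^{1/3}r^{2/3}))$ traces and no calls (Theorem 1). It allows arbitrary domains, potentials and proposals. The parameter $n$ can also be replaced by a bound on the logarithm of the relative second moment of plain importance sampling.

Second, we show that a smaller constant in the exponent destroys the benefit (Theorem 2). For Boolean networks with $V\ge4$, $\epsilon\le1/100$, $r\le n^{1/4}$ and $n$ large, as many as $\exp(c\,n^{1/3}r^{2/3})$ traces save at most a constant factor of the calls in the worst case. This holds even if the estimator uses the traces to select promising samples and queries arbitrary prefixes adaptively.

Finally, we show that the two estimators of [1], and all unbiased estimators that make no calls, can require $2^{\Omega(n)}$ traces even when $V=2$.

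The closest earlier work besides [1] is that of Lipkin et al. [2], who meet the same weighting problem in constrained generation from language models. They obtain unbiased weights by making further constraint checks at each step. The sample size of importance sampling with exact weights is studied in [3,4], and counting from oracle queries alone in [5,6]. We know of no earlier bound on the tradeoff between traces and calls.

A rate of the form $\exp(n^{1/3}r^{2/3})$ is known for noisy population recovery [7,8], and we follow that literature in pairing a linear estimator with a two-prior lower bound. Our other borrowed tools are unbiased estimation under inverse sampling [9], estimation of fractional powers of a normalizing constant (compare [10]), low-degree approximation of monomials [11,12], and Chebyshev moment matching [13].

Section 2 fixes the model. Section 3 presents the estimator and Section 4 the lower bound. Section 5 examines the role of bias, and Section 6 concludes.

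## 2. Preliminaries and background

### 2.1. SampleSearch and its weights

Consider a mixed network over $X_1,\dots,X_n$. Let $F(\mathbf x)$ be the product of its potentials and its 0/1 constraints. As in [1], all zeros of the potentials are also represented as constraints. The weighted count is $Z=\sum_{\mathbf x}F(\mathbf x)$, and we assume $Z>0$. In a constraint network all potentials equal 1. The proposal $Q(\mathbf x)=\prod_iQ_i(x_i|x_1,\dots,x_{i-1})$ is positive on every solution.

A prefix $(x_1,\dots,x_i)$ is *globally consistent* if it extends to a solution. SampleSearch [1, Algorithm 2] is chronological backtracking that tries the values of $X_i$ in an order sampled from $Q_i$ without replacement, and stops at the first solution. Its *DFS-trace* is the tree of nodes it visited, with children listed in the order tried.

For a solution $\mathbf x$, let $R_i$ be the $Q_i$-probability of the values that extend $(x_1,\dots,x_{i-1})$ to a globally consistent prefix. By [1, Theorem 1], SampleSearch returns $\mathbf x$ with the backtrack-free probability $Q^F(\mathbf x)=Q(\mathbf x)/\prod_iR_i$. The plain weight and the exact weight are
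$$w=\frac{F(\mathbf x)}{Q(\mathbf x)},\qquad W=\frac{F(\mathbf x)}{Q^F(\mathbf x)}=w\prod_{i=1}^nR_i .$$
Taking expectations over a run, we have $\mathbb E[W]=Z$. We write
$$v^F=\frac{\mathbb E[W^2]}{Z^2},\qquad v^Q=\frac1{Z^2}\sum_{\mathbf x:F(\mathbf x)>0}\frac{F(\mathbf x)^2}{Q(\mathbf x)}=\frac{\mathbb E[wW]}{Z^2}$$
for the relative second moments of exactly weighted SampleSearch and of plain importance sampling.

### 2.2. Trace estimators

**Definition 1** *(Trace estimator).* An $(N,q)$-estimator is a randomized algorithm that knows $Q$ and may, adaptively and in any order:

- request at most $N$ independent runs of SampleSearch with proposal $Q$, receiving the DFS-trace and the plain weight of each;
- ask an oracle, at most $q$ times, whether a prefix of its choice is globally consistent.

It has no other access to the network. It is *$\epsilon$-accurate* on a class of networks if, on every member, its output is within $\epsilon Z$ of $Z$ with probability at least $2/3$.

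By Chebyshev's inequality, exact weighting is $\epsilon$-accurate whenever $v^F\le V$, with
$$N=\lceil 3V/\epsilon^2\rceil,\qquad q=n(d-1)N. \tag{1}$$

## 3. Eliminating the oracle using fractional powers of the weights

In this section we prove:

**Theorem 1.** *Let $V\ge1$, $\Lambda\ge0$, $0<\epsilon\le1/2$ and $r=\ln(V/\epsilon^2)$. There is an $(N,0)$-estimator with*
$$N=\exp\big(O(r+\Lambda^{1/3}r^{2/3})\big)$$
*that is $\epsilon$-accurate on all mixed networks and proposals satisfying $v^F\le V$ and $\min\{4n,\ln v^Q\}\le\Lambda$. The implied constant is absolute.*

A single trace gives a poor estimate of $W$ but a good estimate of $W^s$ for small $s$. We will estimate these small powers and extrapolate to $s=1$.

### 3.1. Estimating $W^s$ from one trace

Suppose that at level $i$ of the sampled path the values $y_1,\dots,y_t$ were refuted, in this order, before $x_i$ was chosen. Let $\pi_j$ be the total $Q_i$-probability of $y_1,\dots,y_j$. Draw independent integers $g_j\ge0$ with $\Pr[g_j=g]=(1-\pi_j)\pi_j^g$, and put $K_i=t+g_1+\dots+g_t$.

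**Definition 2** *(Fractional weight).* For $0\le s\le1$,
$$\Psi(s)=w^s\prod_{i=1}^n\prod_{j=1}^{K_i}\Big(1-\frac sj\Big).$$

**Example 1.** Take Boolean variables and uniform $Q$. A level without a refutation contributes the factor 1, and a level with one contributes $2^{1-s}-1$ on average. An inconsistent value is tried first half of the time, so its level contributes $2^{-s}=R_i^s$ in expectation. At $s=1$ every trace with a refutation gets weight zero, and the rejection problem returns.

**Proposition 1.** *Given the sample $\mathbf x$, the $K_i$ are independent and $\Pr[K_i=k]=R_i(1-R_i)^k$.*

**Proof.** Attach to each node of the search tree an infinite i.i.d. sequence drawn from its conditional proposal. The distinct values, in order of first appearance, form a sample without replacement. We may therefore drive SampleSearch by these sequences.

At a globally consistent node, the sampled path follows the first globally consistent entry. Let $K_i'$ be the number of entries before it at level $i$. The probability of the sample $\mathbf x$ together with $K'_i=k_i$ for all $i$ is $Q(\mathbf x)\prod_i(1-R_i)^{k_i}$. Dividing by $Q^F(\mathbf x)$ gives the claimed law for the $K'_i$.

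Given the trace, the numbers of repeated entries between successive new values are independent and distributed as the $g_j$. Hence $(K_i)$ and $(K_i')$ have the same conditional law. □

**Proposition 2.** *If $0\le s\le1/4$ and $\Lambda\ge\min\{4n,\ln v^Q\}$, then*
$$\mathbb E[\Psi(s)\mid\mathbf x]=W^s,\qquad \mathbb E[\Psi(s)^2]\le Z^{2s}e^{\Lambda s^2}.$$

**Proof.** Write $(a)_k=a(a+1)\cdots(a+k-1)$. The factor of a level with $K_i=k$ is $(1-s)_k/k!$. With $R=R_i$, the binomial series gives
$$\sum_{k\ge0}R(1-R)^k\frac{(1-s)_k}{k!}=R^s,$$
and the first claim follows from Proposition 1.

Euler's transformation ${}_2F_1(a,b;c;z)=(1-z)^{c-a-b}\,{}_2F_1(c-a,c-b;c;z)$, valid for $|z|<1$ [14], gives
$$\sum_{k\ge0}R(1-R)^k\Big(\frac{(1-s)_k}{k!}\Big)^2=R^{2s}H(R),\qquad H(R)=\sum_{k\ge0}\Big(\frac{(s)_k}{k!}\Big)^2(1-R)^k .$$
Thus $\mathbb E[\Psi(s)^2\mid\mathbf x]=W^{2s}\prod_iH(R_i)$. We bound $H$ in two ways.

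For $k\ge1$ we have $\sum_{j<k}1/j\le\ln(2k)$, so
$$\frac{(s)_k}{k!}=\frac sk\prod_{j=1}^{k-1}\Big(1+\frac sj\Big)\le\frac sk(2k)^{1/4}.$$
Hence $H(R)\le1+\sqrt2\,s^2\sum_{k\ge1}k^{-3/2}\le e^{4s^2}$. Jensen's inequality then gives $\mathbb E[\Psi(s)^2]\le Z^{2s}e^{4ns^2}$.

Next, $(s+j)^2\le(s^2+j)(1+j)$ implies $((s)_k/k!)^2\le(s^2)_k/k!$, so $H(R)\le R^{-s^2}$. By Hölder's inequality,
$$\mathbb E[\Psi(s)^2]\le\mathbb E\big[(wW)^{s^2}W^{2s-2s^2}\big]\le Z^{2s}(v^Q)^{s^2}.\qquad\square$$

### 3.2. Extrapolating to $s=1$

We use the approximation of [11,12], together with a bound on its behavior beyond 1.

**Proposition 3.** *For integers $\ell\ge m\ge1$ there is a polynomial $p(v)=\sum_{j=0}^mc_jv^j$ with $\sum_j|c_j|\le3^m$ and*
$$|p(v)-v^\ell|\le2e^{-m^2/(2\ell)}+v^{2\ell}\qquad\text{for all }v\ge0 .$$

**Proof.** Let $T_j$ be the Chebyshev polynomials, and let $\xi$ be a sum of $\ell$ independent uniform signs. Since $\cos^\ell\theta=\mathbb E[\cos\xi\theta]$, we have $v^\ell=\mathbb E[T_{|\xi|}(v)]$. Put $p(v)=\mathbb E[T_{|\xi|}(v)\mathbf 1(|\xi|\le m)]$.

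On $[0,1]$ the error is at most $\Pr[|\xi|>m]\le2e^{-m^2/(2\ell)}$. For $v\ge1$ all $T_j(v)$ are positive, so $0\le p(v)\le v^\ell\le v^{2\ell}$. The coefficient bound follows from $T_{j+1}=2vT_j-T_{j-1}$. □

The estimator uses this polynomial with the parameters
$$L=\max\{4,\lceil(\Lambda/r)^{1/3}\rceil\},\quad m=\lceil9rL\rceil,\quad \ell=mL,\quad \alpha=\frac\epsilon{8V},\quad \eta=\frac{\epsilon\alpha}8=\frac{e^{-r}}{64},$$
$$I=\lceil L\log_2(3V)\rceil+1,\qquad N_1=\big\lceil6(I+1)\,9^me^{\Lambda/L^2}/\eta^2\big\rceil .$$

**Algorithm 1:** Counting from traces.

1. Run SampleSearch $N_1$ times. Let $\overline\Psi$ be the mean of $\Psi(1/L)$, and set $\zeta_0=(2V\overline\Psi)^L/\alpha$.
2. Run it $N_1$ more times. For $0\le j\le m$, let $\overline\Psi_j$ be the mean of $\Psi(j/\ell)$ over these runs.
3. For $i=0,\dots,I$, set $\zeta=2^{-i}\zeta_0$ and $\overline Z_\zeta=\sum_jc_j\zeta^{1-j/\ell}\,\overline\Psi_j$. If $\overline Z_\zeta\ge\alpha\zeta$, return $\overline Z_\zeta$.
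4. Return 0.

Only $O(m)$ running sums are kept, so the traces need not be stored.

**Proof of Theorem 1.** The choice of $L$ gives $\ln(2N_1)=O(r+\Lambda^{1/3}r^{2/3})$.

*The initial scale.* Let $a=1/L$ and $\mu=\mathbb E[W^a]$. Jensen's inequality gives $\mu\le Z^a$. Hölder's inequality gives $Z^{2-a}\le\mu\,(VZ^2)^{1-a}$, so $\mu\ge Z^a/V$. By Proposition 2 and Chebyshev's inequality, $|\overline\Psi-\mu|\le\mu/2$ except with probability $4V^2e^{\Lambda/L^2}/N_1\le1/6$. On this event,
$$\alpha(3V)^{-L}\le Z/\zeta_0\le\alpha. \tag{2}$$

*The error at a fixed scale.* Condition on step 1 and consider a candidate $\zeta\ge Z$. The estimate $\overline Z_\zeta$ averages independent copies of
$$\widehat w=\sum_jc_j\zeta^{1-j/\ell}\Psi(j/\ell),\qquad\text{where}\quad\mathbb E[\widehat w\mid\mathbf x]=\zeta\,p\big((W/\zeta)^{1/\ell}\big).$$
Since $e^r\ge4$, we have $2e^{-m^2/(2\ell)}\le2e^{-9r/2}\le\eta$. Proposition 3 therefore gives
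$$\big|\mathbb E[\widehat w\mid\mathbf x]-W\big|\le\eta\zeta+W^2/\zeta .$$
Minkowski's inequality and Proposition 2 give $\mathbb E[\widehat w^2]\le\zeta^29^me^{\Lambda/L^2}$. By Chebyshev's inequality and a union bound, with probability at least $5/6$ all candidates $\zeta\ge Z$ satisfy
$$|\overline Z_\zeta-Z|\le2\eta\zeta+VZ^2/\zeta. \tag{3}$$

*The stopping rule.* Assume (2) and (3), and put $z=Z/\zeta$. By (2), $z$ starts at or below $\alpha$, doubles at each step, and reaches $2\alpha$ by step $I$. While $z\le4\alpha$, Eq. (3) gives
$$|\overline Z_\zeta/\zeta-z|\le\epsilon\alpha/4+\epsilon z/2 .$$
If $z<\alpha/2$, the algorithm does not stop. If $\alpha/2\le z\le4\alpha$, the relative error is at most $\epsilon$. If $2\alpha\le z\le4\alpha$, the algorithm stops. So it returns a value within $\epsilon Z$ of $Z$. □

The bias and second-moment bounds remain valid when $\widehat w$ and $W$ are multiplied by the indicator of $X_i=x_i$. With $nd+1$ times as many traces, the resulting ratios therefore estimate all marginals within $4\epsilon$, with probability at least $2/3$.

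## 4. The number of oracle calls below the threshold

We now show that somewhat fewer traces may be of almost no use.

**Theorem 2** *(Main result). There is an absolute constant $c>0$ with the following property. Let $V\ge4$, $0<\epsilon\le1/100$ and $r=\ln(V/\epsilon^2)\le cn$, and let $Q$ be uniform. Suppose that an $(N,q)$-estimator is $\epsilon$-accurate on the constraint networks over $n$ Boolean variables with $v^F\le V$. Then*
$$N>\exp\big(c\,n^{1/3}r^{2/3}\big)\qquad\text{or}\qquad q\ge c\,\frac{nV}{\epsilon^2}\exp\big(-6r^{4/3}n^{-1/3}\big).$$

These networks have $v^Q=2^n/Z\le2^n$. Taking $q=0$ thus shows that, in this range, the exponent in Theorem 1 is optimal up to a constant under either reading of $\Lambda$. Combining the two theorems with Eq. (1), we get:

**Corollary 1** *(All or nothing). In the setting of Theorem 2, assume also $r\le n^{1/4}$. Let $q^*(N)$ be the least $q$ for which an $\epsilon$-accurate $(N,q)$-estimator exists. For an absolute constant $C$,*
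$$q^*(N)=\begin{cases}\Theta(nV/\epsilon^2)&\text{if }\lceil3V/\epsilon^2\rceil\le N\le\exp(c\,n^{1/3}r^{2/3}),\\[2pt] 0&\text{if }N\ge\exp(C\,n^{1/3}r^{2/3}).\end{cases}$$

To prove Theorem 2, we plant rare branches that contain many solutions and perturb the other branches so that the traces barely change. The perturbation is so slight that even exact weights reveal it no faster than they reveal the planted branches.

Let $\gamma=2^{-j^*}$ be the power of two in $[32\epsilon/V,\,64\epsilon/V)$, and set
$$u=\lfloor n/7\rfloor,\quad\delta=4\epsilon\gamma,\quad\rho=\ln(1/\delta),\quad k=\Big\lfloor\frac{(\rho^2u)^{1/3}}{120}\Big\rfloor,\quad M=\frac{144k^2}\rho .$$
Then $128e^{-r}\le\delta<256e^{-r}\le0.0064$, $r/3\le\rho\le r$ and $1\le j^*\le2\rho$. If $c$ is small enough, the assumption $r\le cn$ makes both $n$ and $u/\rho$ large, and
$$u\ge n/8,\qquad100(\rho+\ln n)\le k\le u/120,\qquad16\rho\le M\le u. \tag{4}$$
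We will also use $\frac{1+x}{1-x}\le e^{3x}$ for $0\le x\le1/2$.

### 4.1. Two priors

Let $\beta$ be the mass function of $\mathrm{Bin}(u,1/2)$, and let $\phi(j)=\Pr[\mathrm{Bin}(6u,2/3)=4u+j]$. The maximum of $\phi$ is $\phi(0)\ge1/n$. Write $\mathbf 1_j$ for the unit mass at $j$.

**Proposition 4.** *There are a probability mass function $\bar\lambda$ and a real function $\lambda$ on $\{0,\dots,u\}$ such that:*

*(a) $|\lambda|\le\delta^{-1/2}\bar\lambda$;*

*(b) $\sum_j\bar\lambda(j)2^{-j}\le\delta^2$;*

*(c) for $\sigma=\mathbf 1_0-\lambda$ and every integer $y$, both $|\sum_j\sigma(j)\beta(j-y)|$ and $|\sum_j\sigma(j)\phi(j)|$ are at most $e^{-k/2}$.*

**Proof.** Map the $k+1$ extremal points of $T_k$ on $[-1,1]$ affinely to points $t_0<\dots<t_k$ spanning $[4\rho,M]$. Let $a_l$ be the value at 0 of the $l$-th Lagrange basis polynomial. Then $\sum_la_l=1$ and $\sum_la_lt_l^i=0$ for $1\le i\le k$. The $a_l$ alternate in sign, as does $T_k$ at its extremal points. Since $\sqrt{4\rho/M}=\rho/(6k)$,
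$$A:=\sum_l|a_l|=T_k\Big(\frac{M+4\rho}{M-4\rho}\Big)\le\Big(\frac{1+\rho/(6k)}{1-\rho/(6k)}\Big)^k\le e^{\rho/2}=\delta^{-1/2}.$$

Let $B_l$ be the mass function of $\mathrm{Bin}(u,t_l/u)$. Put $\lambda=\sum_la_lB_l$ and $\bar\lambda=\sum_l|a_l|B_l/A$. Part (a) is immediate. Part (b) follows from $\sum_jB_l(j)2^{-j}\le e^{-t_l/2}\le\delta^2$.

For (c), let $z=e^{\mathrm i\theta}$ and $\omega=|\sin(\theta/2)|=|z-1|/2$. Expand
$$\sum_j\sigma(j)z^j=1-\sum_la_l\big(1+t_l(z-1)/u\big)^u$$
in powers of $z-1$. The terms of degree at most $k$ cancel, so the modulus is at most
$$A\sum_{i>k}(2M\omega)^i/i!\le A2^{-k}e^{4M\omega}.$$
The Fourier transforms of $\beta$ and $\phi$ have moduli $(1-\omega^2)^{u/2}$ and $(1-8\omega^2/9)^{3u}$, both at most $e^{-u\omega^2/2}$. By Fourier inversion, each sum in (c) is at most
$$A2^{-k}\max_\omega e^{4M\omega-u\omega^2/2}\le A2^{-k}e^{8M^2/u}\le e^{\rho/2}2^{-k}e^{k/10}\le e^{-k/2}.\qquad\square$$

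Let $\kappa=\phi(0)/\phi(j^*)$. For $0\le j<j^*$ we have $\phi(j)/\phi(j+1)=\frac{4u+j+1}{4u-2j}\le2$, so $1\le\kappa\le1/\gamma\le1/\delta$. For $\iota\in\{0,1\}$ define
$$f_\iota=\kappa\mathbf 1_{j^*}+\bar\lambda+\iota\delta\sigma,\qquad S_\iota=\sum_jf_\iota(j)\frac{\phi(j)}{\phi(0)},\qquad\mu_\iota(j)=\frac{f_\iota(j)\phi(j)}{S_\iota\,\phi(0)} .$$
By Proposition 4(a), $\mu_0$ and $\mu_1$ are probability distributions on $\{0,\dots,u\}$. By part (c) and Eq. (4),
$$1\le S_0\le2,\qquad|S_1-S_0|\le n\delta e^{-k/2}\le\delta^2. \tag{5}$$

### 4.2. The hard networks

Call an assignment to the first $n-6u\ge u$ variables an *address*, and call the last $6u$ levels the *body*. Under hypothesis $\iota$, each address independently receives:

- a number $J\sim\mu_\iota$;
- a uniformly random set of $4u+J$ *forced* body levels;
- a uniformly random value for each forced level.

For every address and forced level, one constraint says that the address implies the value.

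**Proposition 5.** *There is a threshold $Z^*$ such that, under each hypothesis, with probability at least $0.99$ the network has $v^F\le V$ and satisfies $(1+\epsilon)Z<Z^*$ if $\iota=0$, or $(1-\epsilon)Z>Z^*$ if $\iota=1$.*

**Proof.** A run chooses a uniform address and has exact weight $2^{n-4u-J}$. Let $z_1$ and $z_2$ be the averages of $2^{-J}$ and $4^{-J}$ over all addresses. Then $Z=2^{n-4u}z_1$ and $v^F=z_2/z_1^2$.

Since $0\le\bar\lambda-\iota\delta\lambda\le2\bar\lambda$, Proposition 4(b) gives
$$0\le S_\iota\mathbb E[2^{-J}]-\gamma-\iota\delta\le2\delta^2,\qquad S_\iota\mathbb E[4^{-J}]\le\gamma^2+\delta+2\delta^2 .$$
By Chebyshev's inequality, both averages are within $\delta^2$ of their means, except with probability $2^{1-u}\delta^{-4}\le0.01$. On this event, Eq. (5) and $5\delta^2\le\delta/30$ give
$$|S_0z_1-\gamma-\iota\delta|\le\delta/30,\qquad S_0z_2\le\gamma^2+1.04\,\delta .$$
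As $\delta/\gamma^2\le V/8$, we get $v^F\le2(1+0.13V)/0.99^2\le V$. As $\delta=4\epsilon\gamma$, we also have
$$(1+\epsilon)(\gamma+\delta/30)<(1-\epsilon)(\gamma+29\delta/30).$$
Take $Z^*$ to be $2^{n-4u}/S_0$ times a number strictly between the two sides. □

### 4.3. What traces and queries reveal

Consider one run through an address. A body level is *free* if it is not forced. It is *seen* if it is forced and the run tried the wrong value first, and *hidden* if it is forced and the run tried the right value first. A wrong value is refuted at once. So the trace below the address consists of the sampled values and the set of seen levels.

**Definition 3** *(Record and outline).* The *record* of an address is this trace together with a word that lists the types, free or hidden, of the unseen levels in uniformly random order. The word does not name the levels.

The *outline* is the record with the last $u$ letters of the word erased, or the symbol $\bot$ if the word has fewer than $u$ letters. For an outline other than $\bot$, let $4u+Y$ be its number of seen levels plus its number of hidden letters.

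An outline is *regular* if it is not $\bot$, has at least $u/2$ hidden letters, and has $Y\ge-u/2-\sqrt{ku}$.

**Proposition 6.** *Let $\Gamma=\exp(6r^{4/3}n^{-1/3})$.*

*(a) The laws of the outline under the two hypotheses have total variation distance at most $2ne^{-k/2}$.*

*(b) Under hypothesis 0, the outline is regular except with probability $e^{-k}$.*

*(c) Given a regular outline that is possible under hypothesis 0, the conditional laws $p_0,p_1$ of the record satisfy $(\sum\sqrt{p_0p_1})^2\ge1-4\delta\Gamma$.*

**Proof.** Define a reference law in which the sampled values are uniform and, independently, each body level is free, seen or hidden with probability $1/3$. Under this law $J$ has mass function $\phi$. Given $J$, the record is distributed as it is in our networks. Hence under hypothesis $\iota$ the record has density $f_\iota(J)/(S_\iota\phi(0))$ relative to the reference law, where $f_\iota=0$ outside $\{0,\dots,u\}$.

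Under the reference law, given an outline other than $\bot$, the erased letters are independent and uniform. The number of hidden letters among them is $J-Y$, which therefore has mass function $\beta$. Such an outline has density
$$\frac{G_\iota(Y)}{S_\iota\phi(0)},\qquad\text{where}\quad G_\iota(y)=\sum_jf_\iota(j)\beta(j-y).$$

(a) By Proposition 4(c), $|G_1-G_0|\le\delta e^{-k/2}$. Summed over outlines other than $\bot$, the absolute differences of the probabilities are at most
$$\frac{\delta e^{-k/2}}{S_0\phi(0)}+\frac{|S_1-S_0|}{S_0}\le2ne^{-k/2}.$$
The difference at $\bot$ is no larger than this sum, which proves (a).

(b) The number of hidden levels stochastically dominates $\mathrm{Bin}(4u,1/2)$. By Hoeffding's inequality it is at least $3u/2$, except with probability $e^{-u/8}$. In that case the first two conditions of regularity hold.

Since $J\ge0$, the third condition can fail only if $J-Y>u/2+\sqrt{ku}$. This has reference probability at most $e^{-2k}$, and the density under hypothesis 0 is at most $(\kappa+1)n\le2n/\delta$. By Eq. (4), $e^{-u/8}+(2n/\delta)e^{-2k}\le e^{-k}$.

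(c) Given the outline and $J$, the erased letters have the same law under both hypotheses. It suffices to compare the conditional laws of $J$, which are proportional to $h_\iota(j)=f_\iota(j)\beta(j-Y)$.

For $0\le i<j^*-Y$, regularity and $j^*\le\sqrt{ku}$ give
$$\frac{\beta(i)}{\beta(i+1)}=\frac{i+1}{u-i}\le\frac{1+4\sqrt{k/u}}{1-4\sqrt{k/u}}\le e^{12\sqrt{k/u}}.$$
Moreover, $12j^*\sqrt{k/u}\le3\rho^{4/3}u^{-1/3}\le\ln\Gamma$. Therefore
$$\beta(-Y)\le\Gamma\beta(j^*-Y)\le\Gamma G_0(Y),$$
where the first inequality is trivial if $Y>0$.

By Proposition 4(a), $h_1=h'+\delta\beta(-Y)\mathbf 1_0$ with $|h'-h_0|\le\sqrt\delta\,h_0$. In the Euclidean norm,
$$\|\sqrt{h_1}-\sqrt{h_0}\|\le\sqrt{\delta\beta(-Y)}+\sqrt{\delta G_0(Y)}\le2\sqrt{\delta\Gamma}\,\|\sqrt{h_0}\| .$$
So the squared sine of the angle between $\sqrt{h_0}$ and $\sqrt{h_1}$ is at most $4\delta\Gamma$. The cosine of this angle is $\sum\sqrt{p_0p_1}$. □

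We can now assemble the lower bound.

**Proof of Theorem 2.** Suppose that
$$N\le e^{k/4}\qquad\text{and}\qquad q\le\frac u{800\,\delta\Gamma}. \tag{6}$$
By Eq. (4), $N+q\le2e^{k/4}$. By Proposition 5, comparing the output with $Z^*$ identifies either hypothesis with probability at least $0.66$. So the two laws of the output have total variation distance at least $0.32$. We will show that this distance is at most $0.2$.

*Assigning records.* A query shorter than an address is always answered yes. When a run or a query first touches an address, we give the estimator the trace of one run through it. In the case of a query this trace is free.

Under either hypothesis, some run lands on a previously touched address with probability at most $N(N+q)2^{-u}$. We abort the experiment if this happens. Otherwise the touched addresses receive their data, in order, from a list of $N+q$ independent copies.

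*Answering queries.* A queried prefix is globally consistent exactly when none of the levels at which it differs from its address's sample is forced. If one of these levels is already known to be forced, we answer no. Otherwise we inspect those of unknown type one at a time, stopping at the first hidden level.

Given $J$ and everything revealed so far, the remaining hidden levels form a uniform subset of the unseen levels not yet inspected. Hence, whichever levels are inspected, we may generate the outcomes by reading the word of the record from left to right. Each query reads at most one hidden letter.

The experiment can therefore be simulated by a player who is shown $N+q$ independent outlines, and who *opens* a record when an erased letter is needed. If all outlines are regular, each opening is preceded by at least $u/2$ queries at that address. So at most $m'=\lfloor2q/u\rfloor$ records are opened.

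*The information in the opened records.* Fix the player's random choices and a list of regular outlines that is possible under hypothesis 0. The records are conditionally independent. By Proposition 6(c) and induction on the number of openings, the two laws of what the player sees have squared Hellinger affinity at least $1-4\delta\Gamma m'$. Their total variation distance is thus at most $\sqrt{4\delta\Gamma m'}\le0.1$.

Adding the contributions of aborting and of Proposition 6(a) and (b), the distance between the output laws is at most
$$0.1+2N(N+q)2^{-u}+(N+q)\big(2ne^{-k/2}+e^{-k}\big)\le0.2 .$$
This contradiction shows that (6) fails. Since $k=\Omega(n^{1/3}r^{2/3})$, $u\ge n/8$ and $\delta<256\epsilon^2/V$, the theorem follows. □

## 5. Bias-variance tradeoff

The estimators $\widetilde Z^U_N$ and $\widetilde Z^L_N$ of [1] merge the $N$ traces and compute each $R_i$ as if every unexplored value were consistent or inconsistent, respectively. The next two results show that neither they nor any unbiased estimator can match Theorem 1. In both, $Q$ is uniform over $n=3b$ Boolean variables. Appendix A contains the proofs.

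**Proposition 7.** *There is a constraint network with $v^F=1$ on which, for every $N\le2^{b/4}$,*
$$\widetilde Z^L_N\le2^{-b}Z\qquad\text{and}\qquad\widetilde Z^U_N\ge2^{b/4}Z$$
*with probability at least $1-2^{-b/2}-e^{-b/8}$.*

**Theorem 3.** *Suppose that an $(N,0)$-estimator is unbiased and has variance at most $Z^2$ on every constraint network with $v^F\le2$ and $v^Q\le2^b$. Then $N>2^b/16$.*

Plain importance sampling meets this requirement with $2^b$ samples. On this class, then, unbiasedness without an oracle brings back the whole rejection problem, up to a constant factor. Algorithm 1 reaches any fixed accuracy on the same class with $\exp(O(b^{1/3}))$ traces.

## 6. Conclusion

We have shown that $\exp(O(r+n^{1/3}r^{2/3}))$ DFS-traces replace the consistency oracle of SampleSearch entirely. For Boolean networks in the range of Corollary 1, a smaller constant in the exponent leaves the worst-case number of calls at the order required by exact weighting.

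The lower bounds concern the basic algorithm with a fixed proposal. The hard networks have exponentially many constraints, which the estimator may not read, so the bounds do not limit methods that exploit a compact formula or constraint propagation. We have not optimized constants or evaluated Algorithm 1 empirically. The exact constant in the threshold, and the dependence of the number of calls on the domain size, remain open.

## Appendix A. Proofs

Both proofs use the following networks. The first $2b$ variables form an address $a$, and the constraints force the last $b$ variables to equal a string $y_a$. With $D=4^b$, we have $Z=D$, $v^F=1$ and $v^Q=2^b$.

**Proof of Proposition 7.** Fix any strings $y_a$. Except with probability $N^22^{-b}\le2^{-b/2}$, the samples differ pairwise in their first $b$ variables. Then at each of the last $2b$ levels of a sample, the other value is either unexplored or was refuted by that same run.

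The lower approximation sets $R_i=1/2$ at all these levels, so its weights are at most $2^b=2^{-b}Z$. The upper approximation gives weight $2^{b-t}Z$ to a run with $t$ refutations, where $t\sim\mathrm{Bin}(b,1/2)$. By Hoeffding's inequality, the average of $t$ over the runs is at most $3b/4$ except with probability $e^{-b/8}$. Jensen's inequality completes the proof. □

**Proof of Theorem 3.** We may assume that the estimator $\widehat Z$ always uses $N$ runs. Let $\mathbb E$ refer to the network with independent uniform strings $y_a$, and $\mathbb E_a$ to the same network with the constraints at address $a$ removed. The latter has $Z=D+2^b-1\le2D$, $v^F\le2$ and $v^Q\le2^b$. For $\Delta=(\widehat Z-D)/D$, the hypothesis gives
$$\mathbb E[\Delta]=0,\quad\mathbb E[\Delta^2]\le1,\quad\mathbb E_a[\Delta^2]\le5,\quad\sum_a\mathbb E_a[\Delta]=2^b-1 .$$
Put $\nu=N2^{-b}$. We split the last sum according to the number $n_a$ of runs through $a$.

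If $n_a=0$, the two networks produce the same traces, so $\mathbb E_a[\Delta;n_a=0]=-\mathbb E[\Delta;n_a\ge1]$. At most $N$ addresses are visited, so these terms sum to at most $N\,\mathbb E|\Delta|\le N$.

Call a run *clean* if it has no refutation. Under $\mathbb E$, a single run through $a$ is clean with probability $2^{-b}$, independently of its uniform sample and of the other traces. Hence
$$\mathbb E_a[\Delta;n_a=1]=2^b\,\mathbb E[\Delta;\ n_a=1\text{ and that run is clean}].$$
The number of clean runs is $\mathrm{Bin}(N,2^{-b})$. By the Cauchy–Schwarz inequality, these terms sum to at most $2^b\sqrt{\nu+\nu^2}$.

Finally, $n_a\ge2$ has probability at most $N^2/(2D^2)$. By the same inequality, $\mathbb E_a[\Delta;n_a\ge2]\le2N/D$, and these terms sum to at most $2N$.

Dividing by $2^b$ yields $1/2\le3\nu+\sqrt{\nu+\nu^2}$, which forces $\nu>1/16$. □
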